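# Signs of marginal values do not give short certificates for submodular function minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coullard proposed to certify a minimizer of a submodular function by composing *prime sets*, using conditions that are all signs of marginal values. We ask whether any short list of such signs can be a certificate. We exhibit a submodular function on $n$ elements for which $2^{\Omega(n^{1/5})}$ signs are needed to certify the minimizer, or to certify that the ground set is prime. Consequently, no composition theorem that builds a prime set from a partition into smaller ones, with polynomially many sign conditions, covers all prime sets. The lower bound remains superpolynomial when marginal values are known to relative error $n^{-1/3+\gamma}$, for any fixed $0<\gamma<1/3$, and for our function the exponent $1/3$ is exact. In contrast, relative error $1/(2n^2)$ gives polynomial-size certificates for every submodular function.

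## 1 Introduction

A submodular function on $n$ elements can be minimized in polynomial time, by the ellipsoid method [10] or combinatorially [11, 14]. The usual proof of optimality, due to Edmonds [4], is a convex combination of greedy vectors. Checking it requires arithmetic on the values of the function.

Coullard [3] looked for a certificate of a different kind. She showed that minimizers decompose into *prime sets*, and that prime sets decompose into smaller prime sets. The missing step was a converse, a composition theorem stating when smaller prime sets form a larger one. She closed by asking whether her partial results in this direction could be strengthened.

Every hypothesis in those results is built from signs of marginal values, that is, from comparisons of $f(A\cup B)$ with $f(A)$. For example, suppose that $f(V)<0$, $f(\{u\})>0$ and $f(V-u)>0$, and that $V-u$ is prime after contracting $u$. Then $V$ is prime [3, Theorem 18]. When this rule applies repeatedly, at most $3n$ signs prove that $V$ is the minimizer. The full table of signs always determines the minimizers. So one can ask, without reference to any particular rule:

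*Can a minimizer always be certified by polynomially many signs of marginal values? If not, how precisely must marginal values be known?*

We show in Theorem 5 that the first answer is no. The example is a concave function of cardinality whose ground set is prime, and it requires $2^{\Omega(n^{1/5})}$ signs. If marginal values are known to relative error $\varepsilon<1$, and $\varepsilon^3n$ is large, it requires $2^{\Omega((\varepsilon^3n)^{1/5})}$ of them. In Theorem 7 we deduce that no composition theorem based on partitions and polynomially many signs is complete.

For the second question, we show in Theorem 9 that $O(n^4)$ marginal values with relative error $1/(2n^2)$ always suffice. Thus polynomial-size certificates for all functions begin to exist when $\log(1/\varepsilon)=\Theta(\log n)$, regardless of the magnitudes of the values.

Finally, we return to the example. Theorem 10 gives it a polynomial-size certificate at relative error $n^{-1/3}/300$, for infinitely many $n$, so the exponent $1/3$ is exact for this function. Theorem 11 gives it a certificate of $2^{O(n^{1/3}\log n)}$ signs, for odd $n$.

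The earlier lower bounds closest to ours are polynomial. Deterministic minimization needs $\Omega(n\log n)$ exact values [1]. Minimization over nonempty proper subsets needs $\binom n2$ values [9], and the example in [9] already rules out recognizing pseudoprime sets in linear time. Cohen-Addad et al. [2] study an oracle that compares any two feasible sets, and show that polynomially many comparisons suffice for linear objectives. With that oracle, Fox and Woodruff [6] find a nontrivial minimizer of a symmetric submodular function in $O(n^3)$ comparisons, and prove an $\Omega(n\log n)$ lower bound. Signs of marginal values also underlie ordinal notions of submodularity [7, 13]. Our lower bound holds even though the verifier may use submodularity itself.

We know of no earlier superpolynomial lower bound for unconstrained submodular minimization from ordinal information that determines the minimizers. Ours applies to certificates and to algorithms that never err. It does not cover bounded-error algorithms, or comparisons between arbitrary sets.

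## 2 Definitions

Throughout, $V$ has $n$ elements, and $\chi_X$ is the incidence vector of $X\subseteq V$. A real function $f$ on the subsets of $V$ is *submodular* if
$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)\quad\text{for all }X,Y\subseteq V.$$
Functions named $f$ and $g$ are submodular and vanish on $\emptyset$. For disjoint sets $A$ and $B$, the *marginal value* of $B$ with respect to $A$ is
$$m_f(B,A):=f(A\cup B)-f(A).$$

The function obtained by *contracting* $C$ is $f_{V/C}(X):=m_f(X,C)$. A *minor* of $f$ is the restriction of some $f_{V/C}$ to the subsets of some $A\subseteq V-C$. The *dual* of $f$ is $\bar f(X):=f(V-X)-f(V)$. Minors and duals are submodular, and their marginal values are, up to sign, marginal values of $f$.

The *greedy vector* of a total order of $V$ assigns to each element its marginal value with respect to its predecessors. Any average $x$ of greedy vectors satisfies $x(V)=f(V)$ and $x(X)\le f(X)$ for all $X$ [4].

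### 2.1 Prime sets

Following [3], a nonempty set $A$ is *prime* with respect to $f$ if
$$f(B)>\max\{0,f(A)\}\quad\text{for every nonempty proper subset }B\text{ of }A.$$
It is *pseudoprime* if the weak inequalities hold. The ground set is prime (pseudoprime) with respect to $f$ if and only if it is so with respect to $\bar f$.

### 2.2 Certificates

A *test* is a pair $(B,A)$ of disjoint sets with $B\ne\emptyset$. We say that it *compares* $A$ with $A\cup B$. On this test, $g$ *agrees with $f$ in sign* if $m_g(B,A)$ and $m_f(B,A)$ are both positive, both zero, or both negative. For $0<\varepsilon<1$, it *agrees with $f$ to precision $\varepsilon$* if
$$|m_g(B,A)-m_f(B,A)|\le\varepsilon\,|m_f(B,A)|.$$

A list of tests is a *sign certificate* for a property of $f$ if every submodular $g$ that agrees with $f$ in sign on the list has that property. An *$\varepsilon$-certificate* is defined in the same way, using agreement to precision $\varepsilon$. Every sign certificate is an $\varepsilon$-certificate. The *size* of a certificate is its number of tests; the verifier's computation is not restricted.

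## 3 A prime set with no short certificate

For $n\ge2$, put $c:=n/2-1/4$, $K:=c^2+nc$ and $t(X):=|X|-c$. Define
$$f_n(X):=K-t(X)^2-n\,|t(X)|.$$
This is a concave function of $|X|$, so it is submodular, and $f_n(\emptyset)=0$.

**Lemma 1** *The set $V$ is prime with respect to $f_n$ and is its unique minimizer, with $f_n(V)=-n$. If $|X|\ne|Y|$, then $|f_n(X)-f_n(Y)|\ge n/2$.*

PROOF. Since $t(V)=c+1/2$, we have $f_n(V)=-n$. Every nonempty proper subset has $|t|<c$, and hence positive value. If $|X|\neq|Y|$, then $t(X)-t(Y)$ is a nonzero integer and $t(X)+t(Y)\in\mathbf Z+1/2$. So $|t(X)|$ and $|t(Y)|$ differ by at least $1/2$. □

Given a short list of tests, we will build a function that agrees with $f_n$ on the list but is much smaller at a random set $S$. Hiding a random set behind a function of cardinality is a standard device [5, 15]. On its own it cannot work here: if the tested values were unchanged, a convex certificate could be read from them.

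We therefore also make every element of $S$ slightly cheaper, and every other element slightly more expensive. On a large set, these small changes add up to more than the gap in Lemma 1. The main step is to cancel their sum on every tested set, using a function whose second derivatives are small enough to preserve submodularity.

### 3.1 Discrepancy and interpolation

In this subsection, $k\ge1$, and $\mathcal Q$ is a nonempty family of at most $e^k$ subsets of $V$.

**Lemma 2** *There is a set $S\subseteq V$ with $|S|\ge n/2$ such that $d(X):=|X\cap S|-|X-S|$ satisfies*
$$|d(X)-d(Y)|\le2\sqrt{k\,|X\triangle Y|}\quad\text{for all }X,Y\in\mathcal Q.$$

PROOF. Choose $S$ uniformly at random. By Hoeffding's inequality, a given pair fails with probability at most $2e^{-2k}$. There are fewer than $e^{2k}/2$ pairs, so some $S$ works. Replacing $S$ by its complement only negates $d$. □

The next lemma is a smoothed form of McShane's extension formula [12].

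**Lemma 3** *Let $L,\rho>0$, and assume the numbers $y_X$, for $X\in\mathcal Q$, satisfy $|y_X-y_Y|\le L\sqrt{|X\triangle Y|}$. Then there is a smooth function $D$ on $[0,1]^V$ such that, for all $X\in\mathcal Q$, $x\in[0,1]^V$ and $u,v\in V$:*

1. *$y_X-2L\sqrt\rho\le D(\chi_X)\le y_X$;*
2. *$|D(x)-y_X|\le2L\sqrt{\rho+n}$;*
3. *$|\partial_uD(x)|\le L\rho^{-1/2}$ and $|\partial_u\partial_vD(x)|\le7kL\rho^{-3/2}$.*

PROOF. By scaling, assume $L=1$. For $Y\in\mathcal Q$, let
$$\ell_Y(x):=\rho+\sum_{v\in Y}(1-x_v)+\sum_{v\notin Y}x_v .$$
This function is affine. On the cube it equals $\rho+\|x-\chi_Y\|_1$, so it lies between $\rho$ and $\rho+n$. Define $D(x)$ by the equation
$$\sum_{Y\in\mathcal Q}e^{kz_Y}=e^{2k},\qquad\text{where } z_Y:=\frac{y_Y-D(x)}{\sqrt{\ell_Y(x)}}. \tag{1}$$
As a function of $D$, the left side has negative derivative and decreases from $\infty$ to $0$. So $D$ is well defined, and it is smooth by the implicit function theorem.

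By (1), every $z_Y$ is at most $2$. Since $|\mathcal Q|\le e^k$, some $Z\in\mathcal Q$ has $z_Z\ge1$, that is, $D\le y_Z-\sqrt{\ell_Z}$. Hence, for every $Y\in\mathcal Q$,
$$y_Y-D\ \ge\ \sqrt{\ell_Z}-\sqrt{|Y\triangle Z|}\ \ge\ \sqrt{\ell_Z}-\sqrt{\ell_Y+\ell_Z}\ \ge\ -\sqrt{\ell_Y}. \tag{2}$$
Thus $|z_Y|\le2$, which gives item 2. At $x=\chi_Y$ we have $\ell_Y=\rho$ and $\ell_Z>|Y\triangle Z|$. So item 1 follows from $z_Y\le2$ and the first inequality of (2).

For item 3, suppress the index $Y$, and write $q:=\ell^{-1/2}\le\rho^{-1/2}$ and $s_u:=\partial_u\ell\in\{-1,1\}$. Subscripts $u,v$ on $z$ and $D$ denote partial derivatives. From $z=(y-D)q$ we get
$$z_u=-qD_u-\tfrac12s_uzq^2, \tag{3}$$
$$z_{uv}=-qD_{uv}+\tfrac12(s_vD_u+s_uD_v)q^3+\tfrac34s_us_vzq^4. \tag{4}$$
Let $\mathbf E$ denote the average over $Y$ with weights $e^{kz_Y-2k}$. Differentiating (1) gives
$$\mathbf E[z_u]=0\qquad\text{and}\qquad\mathbf E[z_{uv}+kz_uz_v]=0.$$

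The first identity and (3) give $|D_u|\,\mathbf E[q]\le\mathbf E[q^2]\le\rho^{-1/2}\mathbf E[q]$. So $|D_u|\le\rho^{-1/2}$. Then (3) gives $|z_u|\le2q\rho^{-1/2}$, and hence $|z_uz_v|\le4q\rho^{-3/2}$. The last two terms of (4) have total absolute value at most $\frac52q\rho^{-3/2}$. The second identity now gives $|D_{uv}|\le(4k+\frac52)\rho^{-3/2}\le7k\rho^{-3/2}$. □

### 3.2 Hiding a minimizer

Assume that $0<\varepsilon<1$ and
$$k:=(\varepsilon^3n)^{1/5}/2000\ \ge\ 1. \tag{5}$$
Let $\mathcal Q$ be a family of at most $e^k$ sets that includes $\emptyset$ and $V$. Put
$$L:=2\sqrt k,\quad a:=L\sqrt n,\quad\lambda:=101a,\quad\beta:=5\lambda,\quad\rho:=900\,k^{4/3}n^{1/3}.$$
By (5), we have $n\ge2000^5$, $\rho\le n$ and $3<\lambda\le5n^{3/5}<c$.

Take $S$ and $d$ from Lemma 2, and take $D$ from Lemma 3 with $y_X=d(X)$. Since $\emptyset\in\mathcal Q$, we have $|d|\le a$ on $\mathcal Q$ and $|D|\le3a$ on the cube.

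Let $\omega:\mathbf R\to[0,1]$ be the continuously differentiable function that equals $1$ up to $a$, equals $0$ from $\lambda$ on, and is quadratic on each half of $[a,\lambda]$. Then $|\omega'|\le2/(100a)$ and, away from the three breakpoints, $|\omega''|\le4/(100a)^2$.

Extend $t$ and $d$ to affine functions on the cube, write $r_+:=\max\{r,0\}$, and define
$$H:=-t^2-(d-\lambda)_+^2+\beta\,\big(\omega(d)\,D-d\big),$$
$$G(X):=H(\chi_X)-n\max\{|t(X)|,\ d(X)-\lambda\}.$$

**Lemma 4** *The function $G$ is submodular.*

PROOF. We treat the two terms separately. First,
$$|X|-\max\{|t(X)|,d(X)-\lambda\}=\min\Big\{c,\ 2|X-S|+\min\{2|X\cap S|-c,\ \lambda\}\Big\}.$$
The minimum of a constant and a nondecreasing submodular function is nondecreasing and submodular. Applying this twice shows that the right side is submodular. Since $|X|$ is modular, the second term of $G$ is submodular.

Next, for distinct $u,v\notin X$, the quantity
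$$H(\chi_{X+u+v})-H(\chi_{X+u})-H(\chi_{X+v})+H(\chi_X)$$
is the integral of $\partial_u\partial_vH$ over a two-dimensional face of the cube. Indeed, $H$ has a Lipschitz gradient and is smooth off three level sets of $d$, which have measure zero in the face. So it suffices to show that $\partial_u\partial_vH\le0$ off these level sets.

The partial derivatives of $d$ are $\pm1$. Where $d>\lambda$, we have $\partial_u\partial_vH=-2\pm2\le0$. Where $d<\lambda$, we have
$$\partial_u\partial_vH\ \le\ -2+505a\left(\frac{4\cdot3a}{(100a)^2}+\frac{4L}{100a\sqrt\rho}+\frac{7kL}{\rho^{3/2}}\right) \tag{6}$$
$$=\ -2+0.606+\frac{40.4}{30\,(kn)^{1/6}}+\frac{14140}{27000}\ <\ 0, \tag{7}$$
where (6) follows from the product rule and Lemma 3, and (7) follows by substituting the parameters. □

**Theorem 5** *Assume $0<\varepsilon<1$ and $k=(\varepsilon^3n)^{1/5}/2000\ge1$. Every $\varepsilon$-certificate that $V$ is a minimizer of $f_n$, or that $V$ is prime or pseudoprime with respect to $f_n$, has size greater than $e^k/2-1$. In particular, every sign certificate for one of these properties has size $2^{\Omega(n^{1/5})}$.*

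PROOF. Consider a list of at most $e^k/2-1$ tests. Let $\mathcal Q$ consist of $\emptyset$, $V$ and all the sets compared by these tests. Construct $G$ as above, and put $g:=G-G(\emptyset)$. By Lemma 4, $g$ is submodular.

For $X\in\mathcal Q$ we have $d(X)\le a$, and therefore
$$G(X)=f_n(X)-K+\delta(X),\qquad\text{where }\delta(X):=\beta\,(D(\chi_X)-d(X)).$$
Moreover,
$$0\ \le\ -\delta(X)\ \le\ 2\beta L\sqrt\rho\ =\ 121200\,k^{5/3}n^{2/3}\ \le\ \varepsilon n/2,$$
by item 1 of Lemma 3 and the fact that $2000^{5/3}>300000$. Hence every test $(B,A)$ in the list satisfies
$$|m_g(B,A)-m_{f_n}(B,A)|\le\varepsilon n/2\le\varepsilon\,|m_{f_n}(B,A)|,$$
where the last step uses Lemma 1. So $g$ agrees with $f_n$ to precision $\varepsilon$.

Since $\emptyset,V\in\mathcal Q$, both $G(\emptyset)$ and $G(V)$ are at least $-K-3n/2$. On the other hand, $d(S)=|S|\ge n/2>c>\lambda$, so
$$\begin{aligned}G(S)&\le-(c-\lambda)^2-n(c-\lambda)-\beta n/2\\&\le-K+2c\lambda+n\lambda-5\lambda n/2\\&\le-K-\lambda n/2\ <\ -K-3n/2.\end{aligned}$$
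Thus $g(S)<\min\{0,g(V)\}$. With respect to $g$, the set $V$ is neither a minimizer nor pseudoprime, so the list is not a certificate. For the last statement, take $\varepsilon=1/2$. □

The function $g$ also preserves every comparison between members of $\mathcal Q$ of different cardinalities, nested or not. So the bound for signs persists when such comparisons are allowed.

**Corollary 6** *Consider a deterministic or randomized algorithm that queries only signs of marginal values and never returns a wrong minimizer of a submodular function. Every terminating run on $f_n$ makes $2^{\Omega(n^{1/5})}$ queries.*

PROOF. The run returns $V$. The same run occurs for every $g$ that agrees with $f_n$ in sign on its queries. So the queries form a sign certificate. □

## 4 Composition of prime sets

A *composition rule* on $V$ has two kinds of hypotheses:

- conditions on the signs of specified marginal values;
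- for $i=1,\dots,p$, the condition that a specified set $A_i\ne V$ is prime after contracting a specified set $C_i\subseteq V-A_i$.

We require that $V$ be prime for every submodular function that satisfies the hypotheses. The *size* of the rule is its number of hypotheses. Rules for pseudoprime sets are defined in the same way.

The composition theorems sought in [3] use a partition $A_1,\dots,A_p$ of $V$, so they fall under item 1 below.

**Theorem 7** *Fix $\kappa\ge1$ and $4/5<\alpha<1$. For arbitrarily large $n$, there is a function $f$, with $V$ prime and $f(V)<0$, that satisfies the hypotheses of no composition rule of size at most $n^\kappa$ in which*

1. *$\sum_i|A_i|\le n$, or*
2. *$\max_i|A_i|\le n-n^\alpha$.*

*The same statement holds for rules for pseudoprime sets.*

PROOF. Suppose instead that such a rule is available for every prime ground set of negative value with more than $m_0$ elements. Passing to the dual, a rule is also available when the value is positive. By Lemma 1, no minor of $f_n$ with nonempty ground set has value zero on that ground set.

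Fix $n$, and put
$$u(m):=\frac{m^{1-\alpha}}{1-\alpha},\qquad N(m):=3^{m_0}\,m^{\kappa+2}\,n^{\kappa u(m)}.$$
We claim that every minor of $f_n$ with a prime ground set of $m$ elements has a sign certificate of primality of size at most $N(m)$.

The proof is by induction on $m$. If $m\le m_0$, list all tests. Otherwise, take the tests of a rule for this minor, together with certificates for its sets $A_i$. In case 1,
$$\sum_i|A_i|^{\kappa+2}\le m(m-1)^{\kappa+1}.$$
In case 2, there are at most $n^\kappa$ sets, and $u(|A_i|)\le u(m)-1$ by concavity of $u$. In both cases, $\sum_iN(|A_i|)\le(1-1/m)N(m)$. The rule itself adds at most $m^\kappa\le N(m)/m$ tests, proving the claim.

Thus $f_n$ has a sign certificate of size $2^{O(n^{1-\alpha}\log n)}$. For large $n$ this contradicts Theorem 5, since $1-\alpha<1/5$. The same argument applies to pseudoprime sets, because by Lemma 1 a pseudoprime set in a minor of $f_n$ is prime. □

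Some restriction on the sets $A_i$ is necessary in the pseudoprime case. If $f(V)\le0$, then $V$ is pseudoprime exactly when $f$ is nonnegative on the subsets of each $V-v$. This holds exactly when each $V-v$ decomposes into a sequence of pseudoprime sets of nonnegative marginal value [3, Section 5]. These $n$ decompositions give a rule of size $O(n^2)$.

## 5 Certificates of high precision

We now show that inverse polynomial precision is always enough. The difficulty is that errors in large marginal values can overwhelm small values. We avoid it by using a separate convex certificate for each scale. Precedence constraints are used in a similar way in strongly polynomial algorithms [11], and a related bound for generated ring families appears in [8].

**Lemma 8** *Assume $f\ge0$, and let $\varepsilon=1/(2n^2)$. There is a list of $O(n^4)$ tests such that every $g$ agreeing with $f$ to precision $\varepsilon$ on the list is nonnegative and has the same zeros as $f$.*

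PROOF. Let $*$ be a new element, belonging to no subset of $V$. A set $X$ *separates* the pair $(u,v)$, where $u\in V$ and $v\in(V-u)\cup\{*\}$, if $u\in X$ and $v\notin X$. Let $X_{uv}$ minimize $f$ among such sets, and put $\theta_{uv}:=f(X_{uv})$. Include every test $(X_{uv},\emptyset)$ in the list.

Fix a pair $(u,v)$, and write $\theta:=\theta_{uv}$. Let $\mathcal D$ be the family of sets that separate no pair $(u',v')$ with $\theta_{u'v'}>\theta$. Let $\mathcal E$ consist of the members of $\mathcal D$ that separate $(u,v)$. Both families are closed under union and intersection, and $\mathcal D$ contains every set of value at most $\theta$. Every nonempty $X$ belongs to the family $\mathcal E$ of some pair: among the pairs it separates, take one with $\theta_{uv}$ largest.

Suppose $w$ lies in some member of $\mathcal D$. Let $R_w$ be the intersection of the sets $X_{wv'}$ with $\theta_{wv'}\le\theta$. There are at most $n$ of these, and $X_{w*}$ is one of them. Then $R_w$ is the least member of $\mathcal D$ containing $w$. By submodularity and nonnegativity,
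$$f(R_w)\le n\theta. \tag{8}$$

Let $\mathcal C=(C_0\subset\dots\subset C_l)$ be a maximal chain in $\mathcal E$, with blocks $B_i:=C_i-C_{i-1}$. Each $X\in\mathcal E$ is the union of $C_0$ and some blocks, since $(X\cap C_i)\cup C_{i-1}\in\mathcal E$. In particular, $C_0$ and the collection of blocks do not depend on the chain. For $X\in\mathcal E$, define
$$\Lambda^g_{\mathcal C}(X):=g(C_0)+\sum_{i:\,B_i\subseteq X}m_g(B_i,C_{i-1}).$$
By submodularity, $\Lambda^g_{\mathcal C}(X)\le g(X)$, with equality on the chain.

We claim that some convex combination of the functions $\Lambda^f_{\mathcal C}$ is at least $\theta$ throughout $\mathcal E$. This is the usual duality argument. Consider any random member $X$ of $\mathcal E$. The level sets $\{w:\Pr[w\in X]\ge s\}$, for $0<s\le1$, form a chain. They are unions of intersections of members of $\mathcal E$, so this chain extends to a maximal chain $\mathcal C$ in $\mathcal E$. For uniformly random $s$, the level set contains each element with the same probability as $X$ does. Hence the expectation of $\Lambda^f_{\mathcal C}(X)$ equals the expectation of $f$ on the level set, which is at least $\theta$. The claim follows by the minimax theorem.

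Since $l\le n-1$, Carathéodory's theorem lets us use at most $n$ chains in the combination. For each of them, include the tests $(C_0,\emptyset)$ and $(B_i,C_{i-1})$. Over all pairs, this gives $O(n^4)$ tests.

We next bound the error. Since $C_0$ is the union of the sets $R_w$ with $w\in C_0$, (8) gives $f(C_0)\le|C_0|\,n\theta$. For $w\in B_i$, maximality of the chain gives $C_{i-1}\cup R_w=C_i$, so $m_f(B_i,C_{i-1})\le f(R_w)\le n\theta$. The positive terms of $\Lambda^f_{\mathcal C}(X)$ therefore sum to at most $n^2\theta$. If $g$ agrees with $f$ on the list, then each chosen chain satisfies
$$g(X)\ \ge\ \Lambda^g_{\mathcal C}(X)\ \ge\ (1+\varepsilon)\Lambda^f_{\mathcal C}(X)-2\varepsilon n^2\theta.$$
Taking the convex combination gives $g(X)\ge\varepsilon\theta$ for all $X\in\mathcal E$.

It follows that $g\ge0$ everywhere. If $\theta>0$, then both $f$ and $g$ are positive on $\mathcal E$. If $\theta=0$, then each $X\in\mathcal E$ is a union of intersections of sets $X_{wv'}$ on which $f$, and hence $g$, vanishes. The zeros of a nonnegative submodular function are closed under union and intersection, so $f(X)=g(X)=0$. □

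**Theorem 9** *Let $f$ be any submodular function, and let $\varepsilon=1/(2n^2)$. The family of minimizers of $f$ has an $\varepsilon$-certificate of size $O(n^4)$. If $V$ is prime or pseudoprime, then that property has an $\varepsilon$-certificate of size $O(n^5)$.*

PROOF. Let $S$ be the least minimizer. Apply Lemma 8 to $f_{V/S}$, and to the function $Z\mapsto f(S-Z)-f(S)$ on $S$, whose only zero is $\emptyset$. For any $g$ agreeing with $f$ on the resulting tests,
$$g(X)-g(S)\ \ge\ \big(g(X\cup S)-g(S)\big)+\big(g(X\cap S)-g(S)\big)\ \ge\ 0.$$
Equality holds throughout exactly when $X\supseteq S$ and $f(X)=f(S)$. So $g$ has the same minimizers as $f$.

For the second statement, we may assume $f(V)\le0$, by duality. Use the test $(V,\emptyset)$, and apply Lemma 8 to the restriction of $f$ to each $V-v$. □

## 6 Certificates for the function $f_n$

This section shows how far Theorem 5 could be improved without changing the example. Assume $n=2h+1$, and write $f[s]$ for the value of $f_n$ on sets of size $s$. Directly from the definition, $f[h]=3nh/2$, consecutive values differ by at most $2n$, and
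$$f[s]<f[2h-s]<f[s+1],\qquad f[2h-s]-f[s]\le n\qquad(0\le s<h). \tag{9}$$

A *split* is a partition $(\{z\},M,M')$ of $V$ with $|M|=|M'|=h$. Each certificate below uses a collection of splits that is closed under exchanging $M$ and $M'$. We arrange each of $M$ and $M'$ on a circle, and choose families $\mathcal A(M)$ and $\mathcal A(M')$ of their subsets that include all arcs, empty and full. For each split, the certificate compares all nested pairs among the sets
$$A\in\mathcal A(M),\qquad V-z-Z\ \text{ for }Z\in\mathcal A(M'),\qquad V.$$

Let $g$ agree with $f_n$ on these tests. Then $g(V)<0$ and $g(V-z)>0$. To prove that $V$ is prime, and hence the minimizer, we must show that $g(S)>0$ whenever $S$ is a nonempty proper subset of some $V-z$. Let $T$ be the smaller of $S$ and $V-z-S$.

For a split with this $z$, define submodular functions
$$\varphi(A):=g(A)\ \text{ on }M,\qquad\psi(Z):=g(V-z-Z)-g(V-z)\ \text{ on }M'.$$
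Note that $0<\psi(M')<\varphi(M)$. Let $x$ and $x'$ be averages of greedy vectors of $\varphi$ and $\psi$. Obtain $\xi$ from $x$ by subtracting $\varphi(M)/h$ from each coordinate, and $\xi'$ from $x'$ by subtracting $\psi(M')/h$. Put $\Delta:=|S\cap M|-|S\cap M'|$. Then
$$\begin{aligned}g(S)&\ge g(S\cap M)+g(S\cup M)-g(M)\\&\ge x(S\cap M)-x'(S\cap M')\\&\ge\Delta\,\varphi(M)/h-|\xi(T\cap M)|-|\xi'(T\cap M')|,\end{aligned} \tag{10}$$
where the last step uses $\xi(M)=\xi'(M')=0$. It remains to make $\Delta$ large, and $\xi$ and $\xi'$ small.

### 6.1 The precision threshold

**Theorem 10** *Let $n=2048p^3+1$, where $p\ge2$ is a power of two, and let $\varepsilon=n^{-1/3}/300$. There is an $\varepsilon$-certificate of polynomial size that $V$ is prime and minimizes $f_n$.*

PROOF. For a set whose size is a power of two, fix a Hadamard matrix with columns indexed by the set and with first row all ones. A *half* of the set consists of the positive positions, or of the negative positions, of any other row.

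Use all splits in which $M$ is a half of $V-z$. The squared inner products of $\chi_S$ with the $2h-1$ nonconstant rows sum to $|T|(2h-|T|)\ge h|T|$. So some split has $\Delta\ge\sqrt{|T|/2}$.

Cut the circle $M$ into $q:=h/p=1024p^2$ blocks of size $p$. Let $\mathcal A(M)$ consist of all arcs, and of all sets $I\cup J$ where $J$ is a half of a block and $I$ is an arc of whole blocks immediately before that block. Define $\mathcal A(M')$ in the same way. The number of tests is polynomial.

Two members of $\mathcal A(M)$ of the same size $s<h$ are compared with a common set of size $2h-s$. By (9), their values differ by at most $\tau:=2\varepsilon n$.

Fix a starting point on the circle. Let $F_i$ be the value of $\varphi$ on the initial arc of size $ip/2$, and put $e_i:=2F_i-F_{i-1}-F_{i+1}$ for $0<i<2q$. Submodularity, applied to this arc and its shift by $p/2$, gives $e_i\ge-2\tau$. Also,
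$$\sum_ie_i=(F_1-F_0)-(F_{2q}-F_{2q-1})\le4np,$$
since tested marginal values are at most $4n$ per element in absolute value. Hence the $e_i$ with $i$ odd sum to at most $4np+2q\tau$.

Let $x$ be the average of the $q$ greedy vectors that go around the circle from the start of a block. Consider one of them, $b$, in which block $B$ comes $l$-th, after the arc $I$. For every half $J$ of $B$,
$$b(J)-b(B-J)\ \le\ 2\varphi(I\cup J)-\varphi(I)-\varphi(I\cup B)\ \le\ e_{2l-1}+4\tau.$$
Moreover, $b(B)$ is within $2\tau$ of $F_{2l}-F_{2l-2}$.

Each block occupies each position once. After averaging, the restriction of $\xi$ to $B$ therefore has inner product at most $\eta:=4np/q+6\tau$, in absolute value, with every row of its Hadamard matrix. So this restriction has Euclidean norm at most $\eta$, and
$$\|\xi\|_2\le\eta\sqrt q=n/8+384\,\varepsilon np\le n/4,$$
where the last step uses $n^{1/3}>12p$. The same argument applies to $\xi'$.

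Finally, $\varphi(M)/h\ge(1-\varepsilon)3n/2\ge n$. By (10) and the Cauchy–Schwarz inequality,
$$g(S)\ge n\sqrt{|T|/2}-(n/2)\sqrt{|T|}>0.\qquad\square$$

### 6.2 A subexponential sign certificate

**Theorem 11** *For odd $n$, there is a sign certificate of size $2^{O(n^{1/3}\log n)}$ that $V$ is prime and minimizes $f_n$.*

PROOF. Assume $n$ is large, and let $r:=\lceil n^{1/3}\rceil$. Include the test $(S,\emptyset)$ whenever $1\le|S|\le r$ or $|S|\ge n-r-1$. We may then assume that $m:=|T|>r$.

First we choose the splits. Take $j$ with $m/(2r)+1<j\le m/(2r)+2$ such that $m/2+j$ is an integer. We use the standard entropy bound
$$\binom{N}{N/2\pm j}\ge\frac{2^Ne^{-4j^2/N}}{N+1}.$$
Applied with $N=m$ and $N=2h-m$, it shows that a uniformly random $h$-subset $M$ of $V-z$ has $|T\cap M|=m/2+j$ with probability at least $e^{-8j^2/m}/n^2=2^{-O(n^{1/3})}$. By a union bound, some collection of $2^{O(n^{1/3})}$ splits serves every $z$ and $T$. Exchanging $M$ and $M'$ if necessary, we obtain $\Delta=2j>m/r+2$.

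Let $\mathcal A(M)$ consist of the sets that differ from an arc in at most $2r$ elements, and define $\mathcal A(M')$ in the same way. The certificate has the stated size. By (9), comparison with a set of intermediate value shows that
$$\varphi(A)<\varphi(A')\quad\text{whenever }A,A'\in\mathcal A(M)\text{ and }|A'|=|A|+1. \tag{11}$$
The same holds for $\psi$.

Cut $M$ into at most $|T\cap M|/r+1$ consecutive segments, each containing at most $r$ elements of $T$. In each segment, move these elements to the front. Every prefix of the new order differs from a prefix of the old order in at most $r$ elements. So every arc of the new circle belongs to $\mathcal A(M)$.

Let $x$ be the average of the greedy vectors of the $h$ rotations of the new circle. Let $\Phi(v)$ be the sum of $\varphi$ over the arcs of sizes $1,\dots,h-1$ that end at $v$. If $v^-$ is the predecessor of $v$, then
$$h\,\xi_v=\Phi(v)-\Phi(v^-).$$
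By (11), each term of $\Phi(v')$ is less than the value of the arc ending at $v$ that is one element longer. Singletons have positive value, so $\Phi(v')\le\Phi(v)+\varphi(M)$ for all $v,v'$.

By telescoping, $\xi$ sums to at most $\varphi(M)/h$ in absolute value on any arc. The set $T\cap M$ is a disjoint union of at most $|T\cap M|/r+1$ arcs. The same reasoning applies to $M'$, so (10) gives
$$g(S)\ge(\Delta-m/r-2)\,\varphi(M)/h>0.\qquad\square$$

## 7 Conclusions

Several questions remain.

Does every submodular function have a sign certificate of optimality of size $2^{o(n)}$? By Theorem 11, a truly exponential lower bound would need a different example. For $f_n$ with $n$ odd, the exponent of $n$ lies between $1/5$ and $1/3$.

What is the largest relative error at which every submodular function has a polynomial-size certificate? Theorems 5 and 9 place it between $1/(2n^2)$ and $n^{-1/3+o(1)}$.

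Our function $g$ depends on the list of tests. Can a bounded-error randomized algorithm minimize a submodular function using polynomially many signs?
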